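# One can hear the shape of almost every molecule: invertibility of overlap matrix fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlap matrix fingerprint describes a molecule, or an atomic environment, by the $4n$ eigenvalues of the overlap matrix of Gaussian s and p orbitals placed on its $n$ atoms. Numerical evidence has long suggested that it identifies structures uniquely, and it has been an open question whether this is true. We prove that for every $n\ge5$, every choice of orbital widths and every polynomial cutoff, almost every structure is determined by its fingerprint. Uniqueness holds against all competing structures, however special and whatever their composition, and the Jacobian has full rank. The proof combines a sensitivity analysis of the spectrum with Ax's theorem on the transcendence of exponentials. The word "almost" cannot be removed: for $n\ge28$, degenerate pairs and spurious singularities occur arbitrarily close to every linear structure.

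## Keywords

Structural descriptors, overlap matrix fingerprints, inverse spectral problems, functional transcendence

## Plain language summary

One way to describe a molecule to a machine-learning model is to list the eigenvalues of a matrix that measures how much the orbitals of its atoms overlap. This is like describing a drum by its frequencies. We show that the list fixes the shape of the molecule, apart from exceptions that have probability zero. We also show that such exceptions exist.

## Introduction

A model built on a structural descriptor cannot distinguish two structures that have the same features. For correlations of the neighbor density such degenerate pairs are well documented [1], and they have now been found up to correlations of seven neighbors [2]. The overlap matrix fingerprint (OMFP), introduced for molecules by Sadeghi et al. [3] and for atomic environments by Zhu et al. [4], is an alternative that has performed very well in numerical tests of resolution [5].

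The reasons for this success have remained unproved. The authors of Ref. [3] assumed that the Jacobian of the spectrum has maximal rank. They argued that collisions are very unlikely because $4n$ eigenvalues outnumber the $3n-6$ degrees of freedom, and they found none numerically. In their study of local invertibility, Pozdnyakov, Zhang, Ortner, Csányi and Ceriotti [6] pointed out that no theory explains the resolving power of the OMFP, and left open whether it has degenerate structures.

Existing uniqueness results do not reach this question. The theorems of Boutin and Kemper [7] and of Gortler, Theran and Thurston [8] start from a list of individual distances, whereas every eigenvalue mixes all the distances. O'Hara [9] studies the spectra of a whole one-parameter family of similarity matrices, whereas the OMFP is a single spectrum. Complete descriptors with about $6n$ features can be obtained by choosing the features at random [10], whereas the OMFP is a fixed map with fewer features than that.

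In the present paper we show that the OMFP is globally and locally invertible at almost every structure. To the best of our knowledge, this is the first uniqueness theorem for this descriptor. The main idea is that the Gaussian factors behave like variables independent of the coordinates. A sensitivity estimate in these extra variables then rules out every hidden symmetry of the spectrum. We complement this result by showing that degenerate structures do exist, using a type of topological obstruction familiar from quantum tomography [11].

## 1 Theory

### 1.1 Overlap matrix fingerprints

A *structure* consists of distinct positions $R=(r_1,\dots,r_n)$ in $\mathbb R^3$ and widths $b_1,\dots,b_n>0$. The widths identify the chemical elements and are taken from a fixed finite list. Atom $j$ carries the normalized orbitals $s_j\propto\exp(-|r-r_j|^2/b_j^2)$ and $p_j=b_j\nabla_{r_j}s_j$, indexed by $s,x,y,z$.

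Let $\mathcal E$ be the set of pairs of atoms, which we call edges. For $e=\{j,k\}$ put

$$d_e=|r_j-r_k|^2,\qquad \kappa_e=\frac{2}{b_j^2+b_k^2},\qquad c_e=b_jb_k\kappa_e,\qquad \ell_e=-\tfrac12\kappa_ed_e .$$

Then $\langle s_j,s_k\rangle=q_e:=c_e^{3/2}\exp(\ell_e)$. Differentiating shows that the $4\times4$ overlap block is $q_eM_{jk}$, where

$$M_{jk}=u_{jk}u_{kj}^T+c_e\Pi,\qquad u_{jk}=\big(1,\;b_j\kappa_e(r_k-r_j)\big),\qquad \Pi=\operatorname{diag}(0,1,1,1).\tag{1}$$

The OMFP is the sorted spectrum of the $4n\times4n$ matrix with blocks

$$T_{jj}=f_j^2I_4,\qquad T_{jk}=f_jf_k\,q_{jk}M_{jk}.\tag{2}$$

For a whole molecule, $f_j=1$. For an environment centered on atom 1, $f_j=f(|r_j-r_1|^2)$. Here the cutoff $f$ is a nonconstant polynomial that is positive on $[0,r_c^2)$, such as $f(d)=(1-d/r_c^2)^2$, and all atoms lie within the radius $r_c$.

The spectrum carries the same information as the smooth features

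$$\xi=(\operatorname{tr}T,\dots,\operatorname{tr}T^{4n})=P(R,q),$$

where $P$ is a polynomial map.

Two structures are *equivalent* if they differ by an isometry and a relabeling that respects the widths and, for environments, the central atom. For whole molecules we also allow a common dilation of all positions and all widths, since this leaves $T$ unchanged. No dilation is possible between structures of the same composition.

### 1.2 Local and global invertibility

**Theorem 1.** *Let $n\ge5$. Fix any widths $b_1,\dots,b_n$, and either no cutoff or any polynomial cutoff. There is a closed set $Z$ of structures, which is a finite union of analytic submanifolds of positive codimension, such that for every $R\notin Z$:*

*(a) the Jacobian of $\xi$ at $R$ has rank $3n-6$;*

*(b) every structure with the same OMFP as $R$, whatever its composition, is equivalent to $R$.*

In particular, $Z$ is nowhere dense and has measure zero. The theorem also gives stability. On bounded sets $\xi$ is a Lipschitz function of the spectrum. Hence, for $R\notin Z$ and on any compact set of structures of the same composition, the fingerprint distance from $R$ is at least a positive constant times the root-mean-square distance from the equivalence class of $R$.

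**Theorem 2.** *Let $n\ge28$. Every neighborhood of a linear structure contains two inequivalent structures with the same composition and the same OMFP. It also contains a structure with no symmetry at which the Jacobian of $\xi$ has rank less than $3n-6$.*

### 1.3 Pedagogical example

Counting features does not prove Theorem 1. Describe a particle on a line by $(g,g^2)$, with $g=x^3-x$. There are twice as many features as coordinates, and they identify the particle when $|x|$ is large. Nevertheless a whole interval of positions is degenerate, because the features are preserved by a hidden local symmetry $x\mapsto x'$.

Exponentials constrain such symmetries, through the following result.

**Ax's theorem** [12]. *Let $\ell_1,\dots,\ell_m$ be holomorphic functions on a connected open subset of $\mathbb C^D$, such that no nontrivial rational combination of them is constant. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_m,e^{\ell_1},\dots,e^{\ell_m})\ge m+\operatorname{rank}(\partial\ell_i/\partial x_j).$$

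Suppose now that the features are a nonconstant polynomial in $x$, and a polynomial in $(x,e^x)$ that involves $e^x$. If a nonconstant analytic map $x\mapsto x'$ preserves both, then $x,x',e^x,e^{x'}$ have transcendence degree 2. Ax's theorem forces $x'$ to be an affine function of $x$.

This way of turning unexpected coincidences into linear relations is standard in the theory of atypical intersections [13]. For the OMFP, the difficulty is that there are $n(n-1)/2$ exponentials and only $4n$ equations, and that linear relations might hold among some of the exponents but not others. The next section provides an estimate that handles every possible set of relations.

## 2 Sensitivity to the individual overlaps

In this section the positions are complex, and the $q_e$ are independent complex variables that we call weights. "Generic" means outside a proper algebraic subset. Define the logarithmic Jacobian

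$$J(R,q)=\big(q_e\,\partial P_k/\partial q_e\big)_{k,e}.$$

Let $\mathcal T_R\subset\mathbb C^{\mathcal E}$ be the image of the differential of $R\mapsto(\ell_e)_e$. For a linear subspace $\mathfrak k\subset\mathbb C^{\mathcal E}$, let

- $\rho(\mathfrak k)$ be the largest rank of $J(R,q)$ restricted to $\mathfrak k$, which is also its generic rank;
- $\sigma(\mathfrak k)$ be the dimension of $\mathfrak k\cap\mathcal T_R$ for generic $R$.

**Proposition 3.** *If $n\ge5$ and $\mathfrak k\neq0$, then $\rho(\mathfrak k)>\sigma(\mathfrak k)$.*

Thus, along any fixed subspace, the spectrum detects more variations of the overlaps than atomic displacements can produce.

Let $A(R,q)$ be the matrix with zero diagonal blocks and off-diagonal blocks $q_{jk}M_{jk}$, and write $\chi_A$ for its characteristic polynomial. A graph $B$ on a set of atoms is *free* if, when the weights outside $B$ are set to zero, the map $\mathbb C^B\ni q\mapsto\chi_A$ has injective differential at some $(R,q)$. It then has injective differential at generic $(R,q)$.

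We will repeatedly use the following observation. If holomorphic maps converge locally uniformly, after rescaling their components, to a map with injective differential at a point, then they eventually have injective differential at that point.

### Planar structures

If all atoms lie in the plane $z=0$, equation (1) shows that the $p_z$ orbitals decouple. Their block is the scalar matrix $\tilde Q=(c_{jk}q_{jk})$, with zero diagonal, whatever the positions in the plane.

At $R=0$, the matrix $A$ is the direct sum of $(q_{jk})$ and three copies of $\tilde Q$. Consequently, $A$ is generically invertible whenever the atoms can be partitioned into edges and triangles of $B$.

*A triangle is free.* Place it in the plane $z=0$. The coefficients of $\chi_{\tilde Q}$ give $\sum c_e^2q_e^2$ and $\prod q_e$. They are symmetric functions of three roots of $\chi_A$, so they are algebraic over the coefficients of $\chi_A$. We also have $\operatorname{tr}A^2=2\sum\|M_e\|_F^2q_e^2$. Since $\|M_e\|_F$ varies with the length of $e$, we can choose the triangle so that the two quadratic forms are not proportional. In the variables $q_e^2$ we then have two independent linear forms and the product of all three variables. These functions are algebraically independent, which proves the claim.

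### Adding an atom

**Lemma 4.** *Let $B_0$ be a free graph containing a clique $S$ of $k\in\{3,4\}$ atoms. Suppose that the remaining atoms, if any, can be partitioned into edges and triangles of $B_0$. Then the graph obtained by joining a new atom to all of $S$ is free.*

*Proof.* Label the new atom 0, and let $A_0$ be the matrix of the old atoms, which is generically invertible. Write $\kappa_a=\kappa_{0a}$ for $a\in S$.

**Weak coupling.** Give the new edges weights $\varepsilon q_a$. Let $N$ be the row of blocks $N_a=q_aM_{0a}$, with zero blocks outside $S$, and put $H=NA_0^{-1}N^T$.

At $\varepsilon=0$, $\chi_A(\tau)$ is the product of the coprime polynomials $\chi_{A_0}(\tau)$ and $\tau^4$. For small $\varepsilon$ it therefore factors as $\chi_{\rm old}\chi_{\rm new}$, and the coefficients of the two factors are local holomorphic coordinates on the space of monic polynomials. The Schur complement formula gives

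$$\chi_{\rm old}\to\chi_{A_0},\qquad \varepsilon^{-8}\chi_{\rm new}(\varepsilon^2\tau)\to\det(\tau+H).$$

The Jacobian of the limit is block triangular, and $B_0$ is free. It remains to show that $(q_a)_{a\in S}\mapsto\chi_H$ has rank $k$ for some choice of the other parameters.

For this purpose, set to zero all weights between $S$ and the other old atoms. Then $H=NA_S^{-1}N^T$, where $A_S$ is the matrix of the clique and $N$ is restricted to $S$. Let $E$ be the $k\times k$ block of $A_S^{-1}$ belonging to the $p_z$ orbitals.

**Moving the new atom away.** Fix generic positions $r_a=(x_a,y_a,z_a)$ and let $r_0=(0,0,h)$, with $h\to\infty$. Put $\Gamma=\operatorname{diag}(1,1,1,h)$, and let $e_z=(0,0,0,1)^T$. By (1),

$$h^{-1}\Gamma^{-1}N_a\to t_a v_a e_z^T,\qquad t_a=b_0b_a\kappa_a^2q_a,\qquad v_a=\Big(\frac1{b_0\kappa_a},\,x_a,\,y_a,\,-1\Big)^T.$$

Let $V$ have columns $v_a$, and put $W=\operatorname{diag}(t)E\operatorname{diag}(t)$. Then $h^{-2}\Gamma^{-1}H\Gamma^{-1}\to VWV^T$. For $i=1,2,3$, the sum of the principal $i\times i$ minors of $H$, divided by $h^{2i+2}$, therefore tends to

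$$g_i=\sum_{|I|=i,\ z\in I}\det(V_IWV_I^T),\tag{3}$$

where $V_I$ consists of the rows indexed by $I\subset\{s,x,y,z\}$.

When $k=4$ we also need the determinant of $H$. Let $U(h)$ be the square matrix with columns $u_{0a}$. We claim that $U(h)^{-1}\Pi$ stays bounded. There are two cases.

- If the $\kappa_a$ are not all equal, then $\det U(h)$ has degree exactly one in $h$, because the positions are generic. All cofactors are $O(h)$, so $U(h)^{-1}$ is bounded.
- If they are all equal, then $U(h)$ is obtained from the invertible matrix $U(0)$ by adding a multiple of row $s$ to row $z$. Hence $U(h)^{-1}\Pi=U(0)^{-1}\Pi$.

It follows that $h^{-1}U(h)^{-1}N_a$ tends to the matrix whose only nonzero entry is $b_a\kappa_aq_a$, in position $(a,z)$. Thus $\det H/(h^8\det U(h)^2)$ tends to a nonzero constant times

$$g_4=\det W=(t_1t_2t_3t_4)^2\det E .$$

**Flattening the clique.** The Jacobian determinant of $(g_1,\dots,g_k)$ with respect to $t$ is a rational function of the positions and weights of $S$. It is regular wherever $A_S$ is invertible, so we may test it at planar positions.

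Take $r_a=(L^2x_a,Ly_a,0)$ and generic weights. The matrix $A_S$ is invertible at $L=0$, hence for all large $L$, and $E=\tilde Q^{-1}$ does not depend on $L$. As $L\to\infty$, the functions $g_1$, $L^{-4}g_2$ and $L^{-6}g_3$ tend to the Gram determinants $\Delta_1,\Delta_2,\Delta_3$ of the lists

$$(\mathbf 1),\qquad(\mathbf 1,x),\qquad(\mathbf 1,x,y)$$

with respect to $W$. Here $\mathbf 1$ is the vector of ones. For $k=4$ put $\Delta_4=\det W$.

It suffices to exhibit one choice of $\tilde Q,t,x,y$ for which $(\Delta_1,\dots,\Delta_k)$ has nonsingular Jacobian in $t$, since the same then holds for generic choices.

**An explicit choice.** Take $\tilde Q=\mathbf 1\mathbf 1^T-I$. Write $\phi_1=t$, $\phi_2=t\circ x$ and $\phi_3=t\circ y$, where $\circ$ is the entrywise product. For $k=4$ choose:

| $i$ | $\phi_i$ | $E\phi_i$ | $\phi_i\circ E\phi_i$ |
|---|---|---|---|
| 1 | $(1,1,2,2)$ | $(1,1,0,0)$ | $(1,1,0,0)$ |
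| 2 | $(-1,1,2,1)$ | $(2,0,-1,0)$ | $(-2,0,-2,0)$ |
| 3 | $(1,-1,2,4)$ | $(1,3,0,-2)$ | $(1,-3,0,-8)$ |

These vectors are $E$-orthogonal, with $\phi_i^TE\phi_i=2,-4,-10$. With $\Delta_0=1$, orthogonality gives

$$\frac{\partial\log(\Delta_i/\Delta_{i-1})}{\partial\log t_a}=\frac{2\,(\phi_i\circ E\phi_i)_a}{\phi_i^TE\phi_i}\qquad(i\le3).$$

The logarithmic gradient of $\Delta_4$ is $2\cdot\mathbf 1$. The three vectors in the last column, together with $\mathbf 1$, are linearly independent, as required.

For $k=3$, use the first two rows of the table with their last coordinates deleted, and any $\phi_3$ that completes a basis. Now $\Delta_3$ is a nonzero multiple of $(t_1t_2t_3)^2$. The resulting vectors $(1,1,0)$, $(-2,0,-2)$ and $(1,1,1)$ are again independent. ∎

### Chains of tetrahedra

Order the atoms in any way, and let $C$ be the graph joining atoms whose places in the order differ by at most three. This graph is a chain of tetrahedra. At generic $R$ it is infinitesimally rigid, since each atom after the first three is fixed by three edges in independent directions. Therefore the coordinate projection $\mathcal T_R\to\mathbb C^C$ is injective.

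For $1\le i\le n-4$, let $C_i$ be $C$ with the additional edge $\{i,i+4\}$.

*Each $C_i$ is free.* Start from the triangle $\{i,i+1,i+2\}$. Apply Lemma 4 to add atom $i+3$ with $k=3$, and then atom $i+4$ with $k=4$. Next add $i+5,\dots,n$, and finally $i-1,\dots,1$, each with $k=3$. In these later steps the old atoms outside $S$ form an interval of length at least two, which can be partitioned into edges and triangles.

*Proof of Proposition 3.* We first claim that

$$\rho(\mathfrak k)\ge\operatorname{rank}(\mathfrak k\to\mathbb C^{C_i}).\tag{4}$$

Replace $q$ by $q/\varepsilon$ in (2). Then $\varepsilon T$ tends to $A$ with weights $f_jf_kq_{jk}$. Since $C_i$ is free, there is a point $(R,q)$, with $q$ supported exactly on $C_i$, at which the columns of $J$ indexed by $C_i$ are independent. The other columns vanish there because they contain the factor $q_e$. This proves (4).

Suppose that $\rho(\mathfrak k)\le\sigma(\mathfrak k)$. Rigidity and (4) give

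$$\sigma(\mathfrak k)\le\operatorname{rank}(\mathfrak k\to\mathbb C^{C})\le\operatorname{rank}(\mathfrak k\to\mathbb C^{C_i})\le\sigma(\mathfrak k),$$

so equality holds throughout, for every ordering and every $i$. Hence any $w\in\mathfrak k$ that vanishes on $C$ vanishes on all edges between places that differ by at most four.

Those edges include the chain of every ordering obtained by exchanging two consecutive atoms. Such exchanges generate all orderings, so $w=0$. Thus $\mathfrak k\to\mathbb C^C$ is injective and $\dim\mathfrak k=\sigma(\mathfrak k)$. In other words, $\mathfrak k\subset\mathcal T_R$ for generic $R$.

Let $w\in\mathfrak k$. If $\sum\omega_j=0$ and $\sum\omega_jr_j=0$, then every first-order variation of the squared distances satisfies $\sum_{j<k}\omega_j\omega_k\,\delta d_{jk}=0$. So, for generic $R$ and every such $\omega$,

$$\sum_{j<k}\omega_j\omega_k\,w_{jk}/\kappa_{jk}=0.\tag{5}$$

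The pairs $(R,\omega)$ with $\omega\ne0$ form a vector bundle over the nonzero vectors of sum zero, and hence an irreducible variety. Because $n\ge5$, every $R$ occurs in such a pair. Therefore (5) holds for all $\omega$ of sum zero. Taking $\omega$ supported on two atoms gives $w=0$, which contradicts $\mathfrak k\ne0$. ∎

## 3 General structures

We remove rigid motions by placing atom 1 at the origin, atom 2 on the $x$ axis and atom 3 in the $xy$ plane. A structure is then described by $D=3n-6$ coordinates. The next result excludes hidden symmetries like the one in the pedagogical example.

**Proposition 5.** *Let $n\ge5$. Let $R\mapsto R'$ be an analytic local diffeomorphism defined on a connected open set of structures in $\mathbb R^D$. Suppose that $R$, with widths $b$, always has the same OMFP as $R'$, with widths $b'$. Then $R$ and $R'$ are always equivalent.*

*Proof.* Primes denote quantities attached to $(R',b')$. We return to $q_e=c_e^{3/2}\exp(\ell_e)$, and regard all quantities as meromorphic germs in the coordinates $R$. The hypothesis reads

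$$P(R,q)=P'(R',q').\tag{6}$$

The $d_e$ are linearly independent modulo constants. Indeed, a relation would hold for all positions by invariance, and a mixed derivative in $r_j$ and $r_k$ isolates the coefficient of $d_{jk}$. The Jacobian of the $d_e$ has rank $D$. By Ax's theorem, the $D+|\mathcal E|$ functions $(R,q)$ are algebraically independent over $\mathbb C$. The same holds for $(R',q')$.

**Counting relations.** Define

$$\Lambda=\{(\mu,\mu')\in\mathbb Z^{\mathcal E}\times\mathbb Z^{\mathcal E}:\ \mu\cdot\ell+\mu'\cdot\ell'\text{ is constant}\},$$

$$\mathfrak k=\{w\in\mathbb C^{\mathcal E}:\ \mu'\cdot w=0\text{ for all }(\mu,\mu')\in\Lambda\}.$$

Both projections of $\Lambda$ are injective, so $\dim\mathfrak k=|\mathcal E|-\operatorname{rank}\Lambda$. The rational span of $(\ell,\ell')$ modulo constants therefore has dimension $|\mathcal E|+\dim\mathfrak k$. Ax's theorem gives

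$$\operatorname{trdeg}_{\mathbb C}\mathbb C(R,R',q,q')\ge D+|\mathcal E|+\dim\mathfrak k .$$

Let $\delta$ be the transcendence degree of $\mathbb C(R,R')$ over $\mathbb C(R)$, and let $F=\mathbb C(R,R',q)$. Since $\operatorname{trdeg}_{\mathbb C}F\le D+\delta+|\mathcal E|$, we obtain

$$\operatorname{trdeg}_FF(q')\ge\dim\mathfrak k-\delta.\tag{7}$$

We now bound both transcendence degrees from above. In characteristic zero, the transcendence degree of a finitely generated extension equals the dimension of its space of derivations. Below, $\rho$ and $\sigma$ refer to the widths $b'$, and $\mathfrak k$ is extended to the appropriate field of scalars.

A derivation $\partial$ of $F(q')$ over $F$ is determined by the vector $w=(\partial q'_e/q'_e)_e$. For $(\mu,\mu')\in\Lambda$ the monomial $q^\mu q'^{\mu'}$ is constant, so $w\in\mathfrak k$. Applying $\partial$ to (6) gives $J'(R',q')w=0$. Since $(R',q')$ are algebraically independent, $J'(R',q')$ has rank exactly $\rho(\mathfrak k)$ on $\mathfrak k$. Therefore

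$$\operatorname{trdeg}_FF(q')\le\dim\mathfrak k-\rho(\mathfrak k).\tag{8}$$

A derivation $\partial$ of $\mathbb C(R,R')$ over $\mathbb C(R)$ is determined by $\partial R'$. It is therefore determined by $\partial\ell'\in\mathcal T_{R'}$, because the Jacobian of $\ell'$ with respect to $R'$ has rank $D$. The relations in $\Lambda$ give $\partial\ell'\in\mathfrak k$. Therefore

$$\delta\le\sigma(\mathfrak k).\tag{9}$$

Combining (7), (8) and (9) yields $\rho(\mathfrak k)\le\sigma(\mathfrak k)$. By Proposition 3, $\mathfrak k=0$, and then $\delta=0$.

**Matching the atoms.** Since $\mathfrak k=0$, each $\ell'_e$ is a rational combination of the components of $\ell$, plus a constant. Since $\delta=0$, the $q_e$ remain algebraically independent over $\mathbb C(R,R')$. The functions $\exp(\mu\cdot\ell)$, for $\mu\in\mathbb Q^{\mathcal E}$, are thus linearly independent over that field, and we can compare the two sides of (6) term by term.

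Apart from a term free of $q$, the trace $\operatorname{tr}T^2$ consists of one nonzero multiple of $q_e^2$ for each edge. So there is a permutation $\pi$ of $\mathcal E$ such that each $\ell'_{\pi e}-\ell_e$ is constant.

The terms of $\operatorname{tr}T^3$ that are cubic in $q$ are

$$6f_j^2f_k^2f_l^2\operatorname{tr}(M_{jk}M_{kl}M_{lj})\,q_{jk}q_{kl}q_{lj},$$

one for each triangle. Their coefficients are nonzero polynomials, as can be seen at $R=0$. Hence $\pi$ permutes the triangles, and so preserves adjacency of edges. For $n\ge5$, the only families of $n-1$ pairwise adjacent edges are the stars at single atoms. Thus $\pi$ is induced by a permutation of the atoms.

After relabeling $R'$, we have

$$d'_e=\theta_ed_e+\beta_e,\qquad\theta_e=\kappa_e/\kappa'_e>0,\tag{10}$$

with constants $\beta_e$.

**Matching the distances.** We argue with the variety of squared distances, in the spirit of Ref. [8]. Take any five atoms. Their ten squared distances are linear coordinates for the $4\times4$ Gram matrix based at one of them. Let $\Psi(d)$ be its determinant. This polynomial is irreducible, and the distances coming from our open set are Zariski dense in $\{\Psi=0\}$. So (10) implies that $\Psi(\theta\circ d+\beta)$ is a nonzero multiple of $\Psi(d)$.

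The order of vanishing of $\Psi$ at a point is the corank of the Gram matrix. The map (10) therefore preserves the rank. Rank zero occurs only at $d=0$, so $\beta=0$. Rank one occurs exactly at the nonzero vectors of the form $d_{jk}=(t_j-t_k)^2$.

Apply this to the vector that equals 1 on the four edges at one atom and 0 elsewhere. Its image can have the required form only if $\theta$ is constant on these four edges. It follows that $\theta_e=\lambda^2$ for all edges, with a single $\lambda>0$. Thus $d'=\lambda^2d$, and the formula for $\kappa_e$ gives $b'=\lambda b$. This proves the proposition for whole molecules.

For environments, let $i$ be the label now carried by the center of $R'$. Equality of $\operatorname{tr}T$ gives the polynomial identity

$$\sum_jf(|r_j-r_1|^2)^2=\sum_jf(\lambda^2|r_j-r_i|^2)^2 .$$

Choose $j\notin\{1,i\}$ and view both sides as polynomials in $r_j$. Their terms of highest degree give $\lambda=1$. The terms of the next degree give $r_i=r_1$, so $i=1$. ∎

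*Proof of Theorem 1.* (a) The map $\xi$ is analytic on $\mathbb R^D$. Suppose that its maximal rank is less than $D$. Near a structure where this rank is attained, there is a nonvanishing analytic vector field tangent to the fibers of $\xi$. Its flow consists of local diffeomorphisms that preserve the OMFP. By Proposition 5, each short trajectory lies in a single equivalence class. This is impossible, because the class of a generic structure contains only finitely many points of $\mathbb R^D$ with the given widths. So the rank is $D$ outside a proper analytic subset.

(b) We use the following facts about the o-minimal structure $\mathbb R_{\rm an,exp}$ [14, 15]:

- Every definable set is a finite union of analytic cells, and its closure has the same dimension.
- Every definable family of nonempty sets admits a definable choice function.
- Every definable function is analytic on the cells of some finite decomposition.

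The length of the OMFP determines $n$, so there are finitely many possible compositions $b'$. For each of them, the set of $R$ that have an inequivalent partner $(R',b')$ with the same OMFP is definable.

Suppose that one of these sets has dimension $D$. On a connected open subset we can choose the partner $R'$ as an analytic function of $R$. Shrinking this subset, we may assume by (a) that $\xi$ has rank $D$ on it. Differentiating $\xi(R)=\xi'(R')$ then shows that $R\mapsto R'$ is a local diffeomorphism. Proposition 5 says that $R'$ is equivalent to $R$, a contradiction.

Hence all these sets have dimension less than $D$. The set where the rank of $\xi$ drops is definable and has dimension less than $D$ as well. Restore the rigid motions, add the structures whose first three atoms are collinear, and let $Z$ be the closure of the union. ∎

## 4 Degenerate structures

The exceptional set cannot be empty for large $n$. Near a linear structure, rotations about the axis turn the space of shapes into a space containing a Grassmannian, and $4n$ features are too few to separate its points. We use the integrality method of Atiyah and Hirzebruch [16], whose relevance to counting measurements was recognized in Ref. [11].

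*Proof of Theorem 2.* Move the atoms slightly along the axis so that all distances are distinct. Nearby structures can then be equivalent only through the identity permutation. Consider the family

$$r_1=0,\qquad r_2=(0,0,z_2),\qquad r_j=(Lw_j,Lw'_j,z_j)\quad(j\ge3).$$

Here $w,w'$ are orthonormal vectors in $\mathbb R^{n-2}$, the number $L>0$ is small, and the heights $z_j$ range over small intervals about their initial values. These structures are nonplanar and have no symmetry.

The Gram matrix depends only on $L$, the heights, and the plane spanned by $w,w'$. Conversely, these data are smooth functions of the Gram matrix. The shapes in the family thus form a manifold $\mathrm{Gr}_2(\mathbb R^{n-2})\times\mathbb R^n$. The Grassmannian is doubly covered by the smooth complex quadric $\mathcal Q$ of complex dimension $m=n-4$.

Suppose that $\xi$ is either injective or an immersion on this manifold. Fix a point in the factor $\mathbb R^n$. For a unit vector $v\in T\mathcal Q\oplus\mathbb R^n$, form

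$$\xi(\exp\varepsilon v)-\xi(\exp(-\varepsilon v))\qquad\text{or}\qquad d\xi(v),$$

respectively, where $\varepsilon$ is small and fixed. This is a continuous, nonvanishing, odd function of $v$ with values in $\mathbb R^{4n}=\mathbb C^{2n}$. Restrict it to the sphere bundle of the complex bundle $\mathcal W=T\mathcal Q\oplus\mathbb C^a$, where $a=\lfloor n/2\rfloor$.

Let $\mathbb Z/2$ act by $v\mapsto-v$, and let $\eta$ be its sign character. Our function shows that the equivariant K-theory Euler class $(1-\eta)^{2n}$ vanishes on the sphere bundle. By the Thom isomorphism [17], this class is a multiple of $\sum_i(-\eta)^i\Lambda^i\mathcal W^*$ in $K(\mathcal Q)[\eta]/(\eta^2-1)$. Setting $\eta=-1$ gives a class $\gamma\in K(\mathcal Q)$ with

$$\operatorname{ch}\gamma=2^{2n-a}\prod_{i=1}^m(1+e^{-x_i})^{-1},$$

where the $x_i$ are the Chern roots of $T\mathcal Q$.

Let $\zeta$ be the hyperplane class. By the differentiable Riemann–Roch theorem [18], $\int\operatorname{ch}(\gamma)\,e^{t\zeta}\operatorname{td}(\mathcal Q)$ is an integer for every integer $t$. By homogeneity of the top-degree term, this integer equals

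$$2^{2n-a}\int e^{t\zeta}\prod_i\frac{x_i}{1-e^{-2x_i}}=2^{2n-a}\int e^{t\zeta/2}\operatorname{td}(\mathcal Q)=2^{2n-a}\,\mathcal P(t/2),$$

where

$$\mathcal P(u)=\frac{(2u+m)(u+1)\cdots(u+m-1)}{m!}$$

is the Hilbert polynomial of the quadric.

Choose $t\in\{1,3\}$ such that $4\nmid t+m$. Let $\alpha(m)$ be the number of ones in the binary expansion of $m$. The 2-adic valuation of $m!$ is $m-\alpha(m)$, so that of $\mathcal P(t/2)$ is at most $2-2m+\alpha(m)$. Integrality requires $2n-a\ge2m-2-\alpha(m)$, that is,

$$\lfloor n/2\rfloor\le10+\alpha(n-4).$$

This fails for every $n\ge28$. One checks $28\le n\le35$ directly, and uses $\alpha(n-4)\le\log_2(n-3)$ for larger $n$. So $\xi$ is neither injective nor an immersion on the family. ∎

The singularities found here do not depend on the basis used to smooth the spectrum. If $\delta\xi=0$, the Cayley–Hamilton theorem gives $\operatorname{tr}(T^k\delta T)=0$ for all $k\ge0$. The derivative of $\operatorname{tr}\varphi(T)$ then vanishes for every smooth $\varphi$, including the trigonometric features used in Ref. [6].

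## 5 Conclusions

We have shown that the $4n$ eigenvalues of the Gaussian s and p overlap matrix determine almost every molecule or atomic environment with at least five atoms. This holds for the fingerprint as it was defined, with no generic choice of widths. It explains why searches started from a typical reference structure find no exact collision, and it justifies the full-rank assumption of Ref. [3] at almost every structure. Uniqueness for all structures, however, fails once $n\ge28$, and so does the absence of spurious singularities.

Several questions remain. The proof does not describe the exceptional set explicitly, and so does not decide whether a given symmetric molecule belongs to it. We have not determined the dimension of this set, nor the smallest $n$ for which degenerate pairs exist. Contracted orbitals, higher angular momenta and truncated spectra would each require a new version of Proposition 3.

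## Data and software availability

No data or software are associated with this article.
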